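# Delay Multiplies the Cost of Projection-free Online Learning with Slowly Varying Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Wang, Yao, Tu and Zhang showed that online Frank-Wolfe keeps its $O(T^{3/4})$ regret when gradients are delayed by up to $\sqrt T$ rounds. In their analysis, the cost of the delay and the cost of replacing projections by linear optimization (LO) add up. We prove that this additivity fails for every algorithm once the bounds are refined for slowly varying losses. For example, suppose that linear losses drift by $T^{-1/2}$ per round. With one LO call per round and no delay, the regret is $O(\sqrt T)$. With projections and a delay of $T^{1/3}$, it is again $O(\sqrt T)$. With both restrictions, it is $\Theta(T^{2/3})$. In general, a delay $d$ multiplies the cost of LO by $\sqrt d$ until the worst-case rate is reached. We determine the dimension-free minimax regret up to constants for linear losses and, under a lower bound on the drift, for smooth convex losses. For strongly convex losses, our bounds differ by a logarithm. For linear losses and individual delay sequences, we show that the cost depends on the age of the freshest gradient received, rather than on the average or maximum delay.

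## 1 Introduction

In online convex optimization (OCO), a player selects a decision $x_t$ from a convex set $\mathcal K\subseteq\mathbb R^n$ in each of $T$ rounds and pays a convex loss $f_t(x_t)$. Its performance is measured by the regret
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
When projecting onto $\mathcal K$ is expensive, one accesses the set through linear optimization (LO) instead. With one LO call per round, online Frank-Wolfe (OFW) has regret $O(T^{3/4})$ (Hazan and Kale, 2012).

Wan et al. (2022) studied this problem when gradients arrive late. With average delay $\bar d$ and maximum delay $d$, they obtained regret $O(T^{3/4}+\bar dT^{1/4})$ for convex losses, $O(T^{2/3}+d\log T)$ for strongly convex losses, and $O(\sqrt n\,(T^{2/3}+dT^{1/3}))$ for smooth losses. In each bound, the delay contributes a separate term and leaves the cost of LO unchanged. A polynomial amount of delay is therefore free.

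The rate $T^{3/4}$ is now known to be optimal in high dimension (Sinha, 2026; Weibel et al., 2026; Aggarwal, 2026). A dimension-free improvement on general sets must therefore use some regularity of the losses. For delayed feedback, the natural regularity is slow variation, because it makes an old gradient a good guess for the current one. Suppose that the gradients of linear losses change by at most $\rho$ per round, and that $\mathcal K$ has diameter one.

- Without delay, minimizing the previous loss takes one LO call and gives regret $O(1+\rho T)$.
- With projections and delay $d$, optimistic methods give regret $O(d+\rho d^{3/2}\sqrt T)$.

If the two costs were still additive, delays up to $T^{1/3}$ would be free at $\rho=T^{-1/2}$. We show that at this drift, every delay that grows with $T$ increases the order of the regret. Our contributions are as follows, stated here for one LO call per round and with the gradient bound and diameter equal to one.

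- First, we prove the lower bound $\Omega(\min\{\rho\sqrt d\,T,\;T^{3/4}\})$ for linear losses, with extensions to smooth and strongly convex losses. It holds for randomized players and an oblivious adversary, and the player may spend its $T$ calls whenever it likes.
- Second, we give a deterministic algorithm with a matching guarantee. For linear losses, the minimax regret is
$$\Theta\Big(\min\{\rho\sqrt d\,T,\;T^{3/4}\}+\min\{\rho d,1\}\sqrt{dT}+d\Big).$$
- Third, we treat each delay sequence with $d\le T^{1/3}$ separately. Up to a factor $\sqrt{\ln(ed)}$, the term $\rho\sqrt d\,T$ becomes $\rho\sum_t\sqrt{a_t}$, where $a_t$ is the age of the freshest gradient available in round $t$.

Table 1 gives a polynomial failure of additivity for linear, smooth and strongly convex losses. The theorems of Wan et al. (2022), which do not involve $\rho$, are unaffected. Our results determine when and how far slow variation can improve them.

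| Losses | Drift $\rho$ | Delay $d$ | LO, no delay | Projections, delay | LO and delay |
|---|---|---|---|---|---|
| Linear | $T^{-1/2}$ | $T^{1/3}$ | $\Theta(T^{1/2})$ | $O(T^{1/2})$ | $\Theta(T^{2/3})$ |
| Convex, $1$-smooth | $T^{-1/2}$ | $T^{4/9}$ | $\Theta(T^{2/3})$ | $O(T^{2/3})$ | $\Theta(T^{13/18})$ |
| $1$-strongly convex, $1$-smooth | $T^{-5/8}$ | $T^{7/12}$ | $\tilde\Theta(T^{7/12})$ | $O(T^{7/12})$ | $\tilde\Theta(T^{2/3})$ |

*Table 1: Minimax regret with one LO call per round, or with projections. The tilde hides a factor $\ln T$.*

Section 2 reviews earlier work, Section 3 states the results, and Section 4 proves them. Section 5 lists the remaining gaps.

## 2 Related Work

We discuss the two lines of research that meet in this problem.

### 2.1 Projection-free OCO Algorithms

After the work of Hazan and Kale (2012), regret $O(T^{2/3})$ was obtained for strongly convex losses (Wan and Zhang, 2021; Kretzu and Garber, 2021). Hazan and Minasyan (2020) obtained the same rate for smooth losses, with a dimension-dependent factor. Garber and Kretzu (2022) combined blocking with approximate projections.

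Lower bounds are recent. With $m$ calls per round, Sinha (2026) proved regret $\Omega(T^{3/4}m^{-1/4})$ for deterministic players, and Weibel et al. (2026) proved it for randomized players. Aggarwal (2026) proved it under a total budget of $mT$ calls using non-smooth losses, and gave a weaker bound for smooth losses. These lower bounds involve neither delay nor drift.

Our construction borrows several ideas. The chain of vertices, each consisting of a shared walk and a private coordinate, is due to Weibel et al. (2026) and, in another form, Sinha (2026). Hiding a chain by a random rotation and decreasing offsets goes back to Nemirovski (1994) and Woodworth and Srebro (2016). Restricting the decisions by requiring feasibility on smaller sets follows Sinha (2026) and Aggarwal (2026). The quadratic penalty on sparse mixtures is classical (Jaggi, 2013). The new ingredients are losses that build up gradually while their gradients are still in transit, and a queueing argument that handles total budgets.

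### 2.2 OCO under Delayed Feedback

Weinberger and Ordentlich (2002) and Joulani et al. (2013) handle delays by running several copies of a non-delayed algorithm. With projections, Quanrud and Khashabi (2015) obtain regret $O(\sqrt{\bar dT})$. Qiu et al. (2025) and Ryabchenko et al. (2026) give refined bounds. Nguyen et al. (2024) study projection-free methods with delays in networks.

Slow variation is exploited by optimistic algorithms (Chiang et al., 2012; Rakhlin and Sridharan, 2013). Flaspohler et al. (2021) and Hsieh et al. (2022) extend these algorithms to delayed feedback, using projections. Our term $\rho d^{3/2}\sqrt T$ is of the kind found there. Our subject is the term $\rho\sqrt d\,T$, which appears only when delay and LO are combined.

## 3 Main Results

After fixing the model, we state the lower bound and the matching algorithm. We then turn to individual delay sequences.

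### 3.1 Preliminaries

Fix integers $1\le d,m\le T$, reals $G,D,\rho>0$, and $0\le\beta\le\alpha\le G/D$. The player knows these parameters. Norms are Euclidean, and $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ hide only absolute constants.

An *instance* consists of a dimension $n$, a compact convex set $\mathcal K\subset\mathbb R^n$, a Borel oracle $\mathrm{LO}(\theta)\in\arg\min_{x\in\mathcal K}\langle\theta,x\rangle$, differentiable losses $f_t:\mathbb R^n\to\mathbb R$, and delays $d_t\in\{1,\dots,d\}$. It must satisfy the following assumptions.

**Assumption 1.** $0\in\mathcal K$, and $\mathcal K$ has diameter at most $D$.

**Assumption 2.** On $\mathcal K$, each $f_t$ is $\beta$-strongly convex, and $\nabla f_t$ is $\alpha$-Lipschitz with norm at most $G$.

**Assumption 3.** $\|\nabla f_{t+1}(x)-\nabla f_t(x)\|\le\rho$ for all $x\in\mathcal K$ and $t<T$.

Thus $\beta=0$ gives convex losses and $\alpha=0$ gives linear losses. Assumption 3 is vacuous when $\rho\ge2G$.

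In round $t$, the player makes some LO calls and then plays $x_t$. The gradient $\nabla f_t(x_t)$ arrives with its time stamp at the end of round $t+d_t-1$. Queries and decisions are Borel functions of a random seed and of past observations. The player has no other access to $\mathcal K$, and its decisions must be feasible almost surely on every instance.

A player has *per-round budget* $m$ if it never makes more than $m$ calls in a round. It has *total budget* $mT$ if it never makes more than $mT$ calls overall. The three algorithms of Wan et al. (2022) have total budget $T$.

Our algorithms use the following subroutine.

**Lemma 1** (Jaggi, 2013). *Let $\Psi$ be a known convex function with a $\lambda$-Lipschitz gradient, and let $M\ge1$. With at most $M$ LO calls, one can compute a point $y=\mathrm{FW}(\Psi,M)\in\mathcal K$ such that*
$$\langle\nabla\Psi(y),y-x\rangle\le 7\lambda D^2/M\qquad\text{for all }x\in\mathcal K.$$

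For $M\ge3$, Theorem 2 of Jaggi (2013) says that one of the Frank-Wolfe iterates $1,\dots,M-1$ has duality gap at most $27\lambda D^2/(4(M+1))$. Computing these iterates and their gaps takes $M$ calls. For $M\le2$, the point $\mathrm{LO}(\nabla\Psi(0))$ has gap at most $\lambda D^2$.

### 3.2 A Lower Bound for Slowly Varying Losses

Let $S_B=\min\{\rho B,G\}$, and define
$$w_0=\Big(\frac{\alpha D}{\rho\sqrt m}\Big)^{2/3},\qquad w=\max\{d,\lceil w_0\rceil\},\qquad B_*=\max\Big\{\sqrt{\frac Tm},\ \Big(\frac{\beta DT}{G\sqrt m}\Big)^{2/3}\Big\}.$$
Note that $1\le B_*\le T$. The regret is described by two quantities:
$$\Gamma_{\rm LO}=\frac{DT}{\sqrt m}\min\Big\{\rho\sqrt w,\ \frac G{\sqrt{B_*}}\Big\},\qquad \Gamma_{\rm delay}=GDd+\min\Big\{S_dD\sqrt{dT},\ \frac{S_d^2d}\beta\Big\}.$$
Division by $\beta=0$ gives $+\infty$. We impose the condition
$$w_0\le\sqrt{T/m},\qquad\text{equivalently}\qquad \alpha D\le\rho\,T^{3/4}m^{-1/4}.\tag{1}$$
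It always holds for linear losses.

**Theorem 1.** *Assume (1). For every player with total budget $mT$, there is a fixed instance with $d_1=\dots=d_T=d$ on which*
$$\mathbb E[R(T)]=\Omega(\Gamma_{\rm LO}+\Gamma_{\rm delay}).$$

**Remark 1.** For linear losses,
$$\Gamma_{\rm LO}=\min\big\{\rho DT\sqrt{d/m},\ GDT^{3/4}m^{-1/4}\big\}.$$
In the first entry, a delay of $d$ rounds cancels a $d$-fold increase in the oracle budget. At $\rho=G/\sqrt T$ and $m=1$, the lower bound is $\Omega(GD\sqrt{dT})$ for every $d\le T$. For smooth losses, delays up to $w_0$ leave $\Gamma_{\rm LO}$ unchanged, and the factor $\sqrt d$ appears beyond that point.

### 3.3 A Matching Algorithm

Choose a block length $B\in\{d,\dots,T\}$ and let $J=\lfloor(T-d)/B\rfloor$. Divide the last $JB$ rounds into blocks $1,\dots,J$. In block $b$, the algorithm plays a single point $y_b$, and $\bar g_b$ denotes the average of the gradients queried there.

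Since $B\ge d$, the vector $\bar g_b$ is known when block $b+2$ starts. It serves as a prediction for block $b+3$, whose decision is computed during block $b+2$. An unconstrained point $z_b$ accumulates the prediction errors.

The method combines optimistic gradient descent, interleaved copies, and Frank-Wolfe solutions of proximal problems (Lan and Zhou, 2016). A similar coupling of feasible and infeasible iterates appears in Thekumparampil et al. (2020).

> **Algorithm 1: Delayed Optimistic Frank-Wolfe**
>
> **Input:** $B$, $\kappa\in\{0,1\}$, $\lambda$, $\mu$. Set $\mu_b=4\alpha+\mu+\frac\beta2(\lceil b/3\rceil-1)$ and $\lambda_b=\min\{\lambda,\mu_b\}$.
>
> **Initialization:** Play $0$ in rounds $1,\dots,d$. Then compute $y_0=\mathrm{LO}(\nabla f_1(0))$ and play it until block 4 starts or the game ends. Set $y_1=y_2=y_3=z_4=z_5=z_6=y_0$.
>
> **For** $b=4,\dots,J$:
> 1. When block $b-1$ starts, if $b\ge7$, set
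> $$z_b=z_{b-3}-\big(\bar g_{b-3}-\kappa\bar g_{b-6}-\lambda_{b-3}(y_{b-3}-z_{b-3})\big)/\mu_{b-3}.$$
> 2. During block $b-1$, compute $y_b=\mathrm{FW}\big(\kappa\langle\bar g_{b-3},\cdot\rangle+\frac{\lambda_b}2\|\cdot-z_b\|^2,\ mB\big)$.
> 3. Play $y_b$ throughout block $b$.

**Theorem 2.** *Let $\kappa=1$ if $\rho B\le G$ and $\kappa=0$ otherwise, and let $\lambda=4\alpha+S_B\sqrt{mB}/D$. Algorithm 1 has per-round budget $m$ and satisfies*
$$R(T)=O\Big(GDd+\alpha D^2\Big(B+\frac T{mB}\Big)+\frac{S_BDT}{\sqrt{mB}}+\min\Big\{S_BD\sqrt{BT},\ \frac{S_B^2B\ln(eT)}\beta\Big\}\Big).$$
*The first entry of the minimum is obtained with $\mu=S_B\sqrt{T/B}/D$, and the second with $\mu=0$. If projections are available, solving step 2 exactly with $\lambda=\infty$ removes both terms that contain $m$.*

**Corollary 1.** *Assume (1), and let $\Gamma=\Gamma_{\rm LO}+\Gamma_{\rm delay}$. Under either type of budget, the minimax expected regret is $\Theta(\Gamma)$ if $\beta=0$. If $\beta>0$, it lies between $\Omega(\Gamma)$ and $O(\Gamma\ln(eT))$.*

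**Remark 2.** Table 1 follows from Corollary 1 and from the last sentence of Theorem 2 with $B=d$. The corollary also shows when the bounds of Wan et al. (2022) can be improved. Take $G=D=m=1$ and assume (1).

- For convex losses and $d\le\sqrt T$, regret $o(T^{3/4})$ is possible if and only if $\rho\sqrt w=o(T^{-1/4})$.
- For $\alpha=\beta=1$, the rate $T^{2/3}+d\log T$ is optimal up to the logarithm whenever $\rho\sqrt w\ge T^{-1/3}$.

### 3.4 Individual Delay Sequences

For $1\le t\le T$, let
$$\tau_t=\max\big(\{0\}\cup\{s:s+d_s\le t\}\big),\qquad a_t=t-\tau_t.$$
The number $a_t$ is the age of the freshest gradient available in round $t$. In networking, it is called the age of information (Kaul et al., 2012). It satisfies $1\le a_t\le d$ and $a_{t+1}\le a_t+1$. Let $t_0=\min_s(s+d_s-1)$ be the number of rounds played before any feedback arrives.

For linear losses with gradients $g_t$, we let the current age determine the block length.

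> **Algorithm 2: Age-adaptive Frank-Wolfe for Linear Losses**
>
> **Initialization:** Set $\eta=D/(8\rho d\sqrt{dT})$ and $t_1=t_0+1$. Epoch $i$ starts in round $t_i$ and has length $A_i=a_{t_i}$, so $t_{i+1}=t_i+A_i$. Before epoch 2, play $0$ and set $\zeta_t=0$.
>
> **For** $i=1,2,\dots$, until the game ends:
> 1. Set $h_i=g_{t_i-A_i}$, $\ z_i=-\eta\sum_{t\le t_i-d}\zeta_t$, $\ \sigma_i=4\rho A_i$, and $\lambda_i=\sigma_i\sqrt{mA_i}/D$.
> 2. During epoch $i$, compute $y_i=\mathrm{FW}(\Psi_i,mA_i)$, where
> $$\Psi_i(x)=\langle h_i,x\rangle+\max_{\|u\|\le\sigma_i}\Big(\langle u,x-z_i\rangle-\frac{\|u\|^2}{2\lambda_i}\Big).$$
> 3. In each round $t$ of epoch $i+1$, play $y_i$. When $g_t$ arrives, set $\zeta_t=g_t-\nabla\Psi_i(y_i)$.

**Theorem 3.** *Let $\alpha=\beta=0$, $d\le(T/m)^{1/3}$, and $\rho\sqrt d\,(T/m)^{1/4}\le G$. Fix any delays $d_1,\dots,d_T\le d$, and put*
$$\Lambda=\rho D\sum_{t=1}^T\sqrt{a_t/m}.$$
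*Algorithm 2 has per-round budget $m$ and regret $O(\Lambda+GDt_0)$. Every player with per-round budget $m$ has expected regret $\Omega(\Lambda/\sqrt{\ln(ed)}+GDt_0)$ on some instance with these delays, even if it knows the delays in advance.*

**Remark 3.** The condition on $G$ says that the drift-dependent entry of $\Gamma_{\rm LO}$ is the smaller one. The sequences $(d,d,d,\dots)$ and $(1,d,1,d,\dots)$ have the same maximum delay and comparable average delays. Yet $\Lambda$ has order $\rho DT\sqrt{d/m}$ for the first and $\rho DT/\sqrt m$ for the second.

## 4 Theoretical Analysis

We first explain the factor $\sqrt d$, taking $m=1$. The oracle reveals a chain of vertices, about one per round. The adversary wants each vertex to carry a penalty $\delta$ by the time the player finds it. It cannot reveal the penalty early, because the player could then skip that vertex. With delay $d$, however, it can raise the penalty unseen over $d$ rounds. At any time, about $d$ orthogonal coordinates are changing at speed $\delta/d$. The drift is then about $\delta/\sqrt d$, so $\delta$ can be of order $\rho\sqrt d$.

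### 4.1 Preliminaries for the Lower Bounds

Let $L=D/4$ and $N=16mT$. Group the indices $1,\dots,N$ into *layers* of size $4m$ by setting
$$\ell(j)=\lceil j/(4m)\rceil-2T\in\{1-2T,\dots,2T\}.$$
The last index in layer $t$ is $P_t=4m(2T+t)$.

Choose $0<r\le L$ and $0<\gamma\le c/2$, where $c=r/\sqrt N$. We will often use the identity
$$4mc=r\sqrt{m/T}.\tag{2}$$
Let $e_1,\dots,e_N$ be a uniformly random orthonormal frame in $\mathbb R^n$, where $n=\lceil2N^2(N+1)^2D^2/\gamma^2\rceil$. Define
$$v_0=0,\qquad v_i=Le_i-c\sum_{j<i}e_j\quad(1\le i\le N),\qquad x^*=v_{N+1}=-c\sum_{j=1}^Ne_j.$$

Put $\gamma_i=\gamma(1-\frac i{N+1})$. Let $\mathcal K_q$ be the convex hull of the closed balls with center $v_i$ and radius $\gamma_i$, for $0\le i\le q$. The decision set is $\mathcal K=\mathcal K_{N+1}$. Its points have norm at most $\sqrt2L+\gamma\le D/2$, so every $\mathcal K_q$ satisfies Assumption 1.

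For a query $\theta$, let $\hat\theta=\theta/\|\theta\|$, with $\hat\theta=0$ if $\theta=0$. The oracle $\mathrm{LO}_q$ finds the least $i\le q$ minimizing $\langle\hat\theta,v_i\rangle-\gamma_i$ and returns $v_i-\gamma_i\hat\theta$. This is an exact oracle for $\mathcal K_q$. For $q\le N$, it depends only on $e_1,\dots,e_q$.

Given deterministic coefficients $b_{t,j}\ge0$, let $b_t=\sum_jb_{t,j}e_j$ and
$$f_t(x)=\langle b_t,x\rangle+\frac{\alpha-\beta}2H(x)+\frac\beta2\|x\|^2,\qquad H(x)=\sum_{j=1}^N(\langle e_j,x\rangle-\gamma)_+^2.$$
These losses are $\beta$-strongly convex and have $\alpha$-Lipschitz gradients. Assumptions 2 and 3 therefore hold on every $\mathcal K_q$ provided that
$$\|b_t\|+\alpha D/2\le G,\qquad\|b_{t+1}-b_t\|\le\rho.\tag{3}$$

Every $x\in\mathcal K_q$ lies within distance $\gamma$ of a convex combination $\sum_{i\le q}\pi_iv_i$. With the convention $b_{t,0}=b_{t,N+1}=0$, define
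$$C_t(i)=\langle b_t,v_i-x^*\rangle=Lb_{t,i}+c\sum_{j\ge i}b_{t,j}\ \ge0.$$
Since $H(x^*)=0$, $\|x^*\|=r$ and $H(x)\le\|x\|^2$, we have
$$f_t(x)-f_t(x^*)\ \ge\ \underbrace{\sum_{i\le q}\pi_iC_t(i)+\frac\alpha2H(x)}_{=:E_t\ \ge\ 0}\ -\ G\gamma-\frac{\beta r^2}2.\tag{4}$$

Call round $t$ *costly* if $x_t\in\mathcal K_{P_t-2m}$. In such a round, we use (4) with $q=P_t-2m$.

**Lemma 2.** *Suppose that (3) holds and that, for every $1\le t\le T$,*
$$b_{s,j}=0\quad\text{whenever }s+d_s\le t\text{ and }\ell(j)\ge t.\tag{5}$$
*For a player with total budget $mT$, at least $T/2$ rounds are costly with probability at least $1/2$. For a player with per-round budget $m$, all rounds are costly with probability at least $1/2$.*

Probabilities and expectations are taken over both the frame and the seed. A lower bound on this expected regret also holds for some fixed frame, by averaging.

### 4.2 Proof of Theorem 1

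Suppose that $E_t\ge\epsilon$ in every costly round and that $\beta r^2/2\le\epsilon/16$. Choose $\gamma=\min\{c/2,\epsilon/(16G)\}$. Then (4) and Lemma 2 give
$$\mathbb E[R(T)]\ge\frac{T\epsilon}4-\frac{T\epsilon}8=\frac{T\epsilon}8.\tag{6}$$

Take integers $d\le k_1\le k_2\le T$. Let $\phi$ be the trapezoid that rises linearly from $0$ to $1$ on $[0,k_1]$, equals $1$ on $[k_1,k_1+k_2]$, falls linearly to $0$ on $[k_1+k_2,2k_1+k_2]$, and vanishes elsewhere. Set
$$b_{t,j}=\delta\,\phi\big(t+d-\ell(j)\big),\qquad\delta=\frac1{7\sqrt m}\min\Big\{\rho\sqrt{k_1},\ \frac G{\sqrt{k_2}}\Big\}.$$
At most $3k_2$ layers are nonzero, so $\|b_t\|\le\delta\sqrt{12mk_2}\le G/2$. Between consecutive rounds, at most $2k_1$ layers change, each by $\delta/k_1$ per coordinate. Hence $\|b_{t+1}-b_t\|\le\delta\sqrt{8m/k_1}\le\rho$. Since $\alpha D\le G$, this proves (3). Condition (5) holds because $\phi$ vanishes on $(-\infty,0]$.

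It suffices to obtain each of the three terms of $\Gamma_{\rm LO}+\Gamma_{\rm delay}$ on a separate instance.

**Step 1: the term $GDd$.** For this step only, take $\mathcal K=[-D/2,D/2]$ and $f_t(x)=\pm Gx/2+\beta x^2/2$, with one uniformly random sign shared by all rounds. The minimum of this loss is at most $-GD/8$. The first $d$ decisions are independent of the sign, so their expected losses are nonnegative. Later rounds contribute nonnegative regret. Thus $\mathbb E[R(T)]\ge GDd/8$.

**Step 2: the rest of $\Gamma_{\rm delay}$.** Take $k_1=k_2=d$, so that $\delta=S_d/(7\sqrt{md})$. An index $i\le P_t-2m$ precedes half of layer $t$ and all later layers. By (2),
$$C_t(i)\ge c\delta\Big(2m+4m\cdot\frac{d-1}2\Big)=\frac{rS_d}{14}\sqrt{\frac dT}=:\epsilon.$$
The choice $r=\min\{L,\ S_d\sqrt{d/T}/(112\beta)\}$ ensures $\beta r^2/2\le\epsilon/16$. By (6), the expected regret is $\Omega(\min\{S_dD\sqrt{dT},S_d^2d/\beta\})$.

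**Step 3: the term $\Gamma_{\rm LO}$.** The definition of $B_*$ gives
$$\frac{GDT}{\sqrt{mB_*}}=\min\Big\{GD\sqrt{B_*T},\ \frac{G^2B_*}\beta\Big\}.\tag{7}$$
Let
$$k=\min\Big\{T,\ \Big\lceil\max\Big\{B_*,\frac{G^2}{\rho^2w}\Big\}\Big\rceil\Big\}.$$
Then $k\ge B_*$, and (1) gives $k\ge\lceil w_0\rceil$.

If $w>k$, then $w=d$ and $k<T$. It follows that $d>B_*$ and $S_d=G$. By (7), $\Gamma_{\rm LO}\le\Gamma_{\rm delay}$, and there is nothing left to prove.

So assume $w\le k$, and choose
$$k_1=w,\qquad k_2=k,\qquad r=\frac{L\sqrt{T/m}}{256\,k},\qquad\epsilon=\frac{\delta L}{512}.$$
Then $r\le L$, and (2) gives $4mck=L/256$. Since $k\le2\max\{B_*,G^2/(\rho^2w)\}$, we have $T\epsilon=\Omega(\Gamma_{\rm LO})$. It remains to check the two hypotheses of (6).

*The comparator's quadratic cost.* We claim that
$$\frac{\beta DT}{mk^2}\le\frac1{\sqrt m}\min\Big\{\rho\sqrt w,\ \frac G{\sqrt k}\Big\}=7\delta.$$
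The bound by $G/\sqrt{mk}$ follows from $k\ge B_*$. If $k<T$, then $G/\sqrt k\le\rho\sqrt w$, which gives the other bound. If $k=T$, the other bound follows from $\beta D\le\alpha D\le\rho\sqrt m\,w^{3/2}$ and $w\le T$. Consequently,
$$\frac{\beta r^2}2=\frac L{8\cdot256^2}\cdot\frac{\beta DT}{mk^2}\le\frac\epsilon{16}.$$

*The loss in a costly round.* Let
$$Y=\{1\le i\le P_t:\ t+d-\ell(i)<w\}$$
be the indices up to $P_t$ whose penalty is still rising. Then $|Y|=4m(w-d)$.

Consider $0\le i\le P_t$ with $i\notin Y$. Either $b_{t,i}=\delta$, or $i$ precedes at least $k$ full layers with coefficient $\delta$. These layers exist because $w+k\le2T$. In both cases,
$$C_t(i)\ge\delta\min\{L,4mck\}=\delta L/256.$$
If $\sum_{i\in Y}\pi_i\le1/2$, this gives $E_t\ge\epsilon$. This covers linear losses, for which $Y$ is empty.

Otherwise $Y$ is nonempty, so $w>d$ and $w_0\ge w/2$. For each $j$, we have $\langle e_j,x_t\rangle-\gamma\ge L\pi_j-c-2\gamma\ge L\pi_j-2c$. Therefore
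$$\sum_{j\in Y}(\langle e_j,x_t\rangle-\gamma)_+\ge\frac L2-8mwc\ge\frac L4.$$
By the Cauchy-Schwarz inequality and $\alpha D=\rho\sqrt m\,w_0^{3/2}$,
$$E_t\ge\frac\alpha2\cdot\frac{(L/4)^2}{4mw}=\frac L{512}\cdot\frac{\alpha D}{mw}\ge\frac L{512}\cdot\rho\sqrt{\frac w{8m}}\ge\epsilon.$$
Inequality (6) completes the proof. ∎

### 4.3 Proof of Lemma 2

**A simulated game.** Maintain a counter $q$, initially $0$. At the start of round $t$, replace $q$ by $\max\{q,P_{t-1}\}$, and then deliver the feedback due at the end of round $t-1$. At each query, increase $q$ by one and answer with $\mathrm{LO}_q$.

If $m_t$ calls are made in round $t$, the counter at decision $t$ is
$$q_t=\max\{q_{t-1},P_{t-1}\}+m_t\le13mT<N.$$
The simulated feedback for round $t$ is $\nabla f_t(x_t)$, computed with the sum in $H$ restricted to $j\le q_t$.

By (5), the simulation depends only on the seed and $e_1,\dots,e_q$ until the counter exceeds $q$. At most one query is issued while the counter equals $q$. Let $\hat\theta_q$ be its normalization, or $0$ if there is no such query.

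Given the seed and $e_1,\dots,e_q$, each later frame vector is uniform on the unit sphere of a subspace of dimension $n-q$. Hence
$$\mathbb E\sum_{q=0}^{N-1}\sum_{j>q}\langle\hat\theta_q,e_j\rangle^2\le\sum_{q=0}^{N-1}\frac{N-q}{n-q}\le\frac{N^2}n.$$
By Markov's inequality and the choice of $n$, with probability at least $1/2$,
$$\Big(\sum_{j>q}\langle\hat\theta_q,e_j\rangle^2\Big)^{1/2}\le\frac\gamma{(N+1)D}\qquad\text{for all }q<N.\tag{8}$$

Assume (8). For $i>q+1$, the vector $v_i-v_{q+1}$ lies in the span of $\{e_j:j>q\}$ and has norm at most $D$. Also $\gamma_{q+1}-\gamma_i\ge\gamma/(N+1)$. Thus
$$\langle\hat\theta_q,v_i\rangle-\gamma_i\ge\langle\hat\theta_q,v_{q+1}\rangle-\gamma_{q+1}.$$
By the least-index rule, every oracle $\mathrm{LO}_{q'}$ with $q'\ge q+1$ gives the simulated answer to this query.

**Feasibility.** For $0\le q'\le N+1$, let $I_{q'}$ be the instance with set $\mathcal K_{q'}$, oracle $\mathrm{LO}_{q'}$, and the given losses and delays. There are finitely many such instances. Almost surely, the player is therefore feasible on all of them when run with the same seed.

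We show by induction on $t$ that, for every $q'\ge q_t$, the run on $I_{q'}$ agrees with the simulation through decision $t$. For $s<t$, the induction hypothesis and feasibility on $I_{q_s}$ give $x_s\in\mathcal K_{q_s}$. Hence $\langle e_j,x_s\rangle\le\gamma$ for $j>q_s$, and the simulated feedback for round $s$ is the true gradient. The oracle answers agree by the previous paragraph. The decisions in round $t$ therefore agree as well.

Taking $q'=q_t$ and $q'=N+1$ shows that $x_t\in\mathcal K_{q_t}$ in the real game.

**Counting costly rounds.** Let $u_t=(q_t-P_t+2m)_+$, with $u_0=0$. Round $t$ is costly if $u_t=0$. Since $P_t-P_{t-1}=4m$,
$$u_t\le(u_{t-1}+m_t-2m)_+.$$
Under a per-round budget, this forces $u_t=0$ for all $t$. In general, it implies
$$u_t\le u_{t-1}+m_t-2m\,\mathbf 1\{u_t>0\}.$$
Summing over $t$ gives $2m\,|\{t:u_t>0\}|\le\sum_tm_t\le mT$. ∎

### 4.4 Proof of Theorem 2

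Write $S=S_B$ and fix $x^*\in\mathcal K$. The initial call is made in round $d+1$, and all other calls are made in blocks $3,\dots,J-1$. The per-round budget is therefore respected.

The first $d$ rounds cost at most $GDd$. The point $y_0$ is then played in at most $4B$ rounds, all with $t\le5B$. Since $y_0$ minimizes $\langle\nabla f_1(0),\cdot\rangle$, each of these rounds costs at most
$$\langle\nabla f_t(y_0)-\nabla f_1(0),\,y_0-x^*\rangle\le D\min\{2G,\ \alpha D+5\rho B\}.$$
Their total cost is $O(\alpha D^2B+SDB)$. This is within the claimed bound, because $SDB\le SD\sqrt{BT}$ and $SDB\le S^2B/\beta+\alpha D^2B$.

Split the blocks into three sequences according to their residue modulo 3. Fix one sequence and renumber its blocks $i=0,1,\dots,J'$, where $J'\le T/B$. Block $0$ was counted above. In this numbering,
$$z_1=y_0,\qquad\mu_i=4\alpha+\mu+\beta i/2,\qquad\lambda_i=\min\{\lambda,\mu_i\}.$$
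Let $F_i$ be the average loss of block $i$, so that $\bar g_i=\nabla F_i(y_i)$.

**Lemma 3.** *If every subproblem in step 2 is solved with duality gap at most $\varepsilon$, then*
$$\sum_{i=1}^{J'}\big(F_i(y_i)-F_i(x^*)\big)\le J'\varepsilon+\frac{(4\alpha+\mu)D^2}2+24S^2\sum_{i=1}^{J'}\frac1{\lambda_i}.$$

By Lemma 1, we may take $\varepsilon=7\lambda D^2/(mB)$. Multiply by $B$ and use $1/\lambda_i\le1/\lambda+1/\mu_i$. The regret of the sequence is at most
$$\Big(\frac{7\lambda D^2T}{mB}+\frac{24S^2T}\lambda\Big)+2\alpha D^2B+\Big(\frac{\mu D^2B}2+24S^2B\sum_{i=1}^{J'}\frac1{\mu_i}\Big).$$
The first bracket is $O(\alpha D^2T/(mB)+SDT/\sqrt{mB})$. It is absent when $\varepsilon=0$ and $\lambda=\infty$. The last bracket is $O(SD\sqrt{BT})$ if $\mu=S\sqrt{T/B}/D$, and $O(S^2B\ln(eT)/\beta)$ if $\mu=0$. Adding the three sequences proves the theorem. ∎

### 4.5 Proof of Lemma 3

For $i\ge1$, put
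$$p_i=y_i-z_i,\qquad\xi_i=\bar g_i-\kappa\bar g_{i-1},\qquad\zeta_i=\xi_i-\lambda_ip_i,$$
and let $p_0=\xi_0=0$. The update is $z_{i+1}=z_i-\zeta_i/\mu_i$, which we also use to define $z_{J'+1}$. The gap condition reads $\langle\bar g_i-\zeta_i,y_i-x^*\rangle\le\varepsilon$.

By strong convexity and $\|z_i-x^*\|^2\le2\|y_i-x^*\|^2+2\|p_i\|^2$,
$$F_i(y_i)-F_i(x^*)\le\varepsilon+\langle\zeta_i,p_i\rangle+\langle\zeta_i,z_i-x^*\rangle-\frac\beta4\|z_i-x^*\|^2+\frac\beta2\|p_i\|^2.$$
Expanding squares gives
$$\langle\zeta_i,p_i\rangle=\frac{\|\xi_i\|^2-\|\zeta_i\|^2}{2\lambda_i}-\frac{\lambda_i}2\|p_i\|^2$$
and
$$\langle\zeta_i,z_i-x^*\rangle-\frac\beta4\|z_i-x^*\|^2=\frac{\mu_{i-1}}2\|z_i-x^*\|^2-\frac{\mu_i}2\|z_{i+1}-x^*\|^2+\frac{\|\zeta_i\|^2}{2\mu_i}.$$
Let $X=\sum_i\|\xi_i\|^2/\lambda_i$ and $W=\sum_i\|p_i\|^2$. Since $4\alpha\le\lambda_i\le\mu_i$ and $\beta\le\alpha$, summation yields
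$$\sum_i\big(F_i(y_i)-F_i(x^*)\big)\le J'\varepsilon+\frac{\mu_0D^2}2+\frac X2-\frac{3\alpha}2W.\tag{9}$$

We next bound $X$. If $\kappa=1$, Assumptions 2 and 3 give $\|\xi_i\|\le3S+\alpha\|y_i-y_{i-1}\|$, because consecutive blocks of the sequence are $3B$ rounds apart. If $\kappa=0$, the same inequality holds because $\|\xi_i\|\le G=S$.

Moreover, $y_1-y_0=p_1$, and for $i\ge2$,
$$y_i-y_{i-1}=p_i-\Big(1-\frac{\lambda_{i-1}}{\mu_{i-1}}\Big)p_{i-1}-\frac{\xi_{i-1}}{\mu_{i-1}}.$$
It follows that $\|\xi_i\|\le3S+\alpha\|p_i\|+\alpha\|p_{i-1}\|+\|\xi_{i-1}\|/4$, and hence
$$\|\xi_i\|^2\le36S^2+4\alpha^2\big(\|p_i\|^2+\|p_{i-1}\|^2\big)+\|\xi_{i-1}\|^2/4.$$
Divide by $\lambda_i$ and sum. The sequence $\lambda_i$ is nondecreasing and at least $4\alpha$, so
$$X\le36S^2\sum_i\lambda_i^{-1}+2\alpha W+X/4.$$
Thus $X/2\le24S^2\sum_i\lambda_i^{-1}+\frac43\alpha W$. Substituting this into (9) proves the lemma. ∎

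### 4.6 Proof of Corollary 1

Theorem 1 gives the lower bound. For the upper bound, we apply Theorem 2 with some $B\ge w$. For such $B$,
$$\alpha D\le\min\{\rho\sqrt m\,B^{3/2},G\}\le S_B\sqrt{mB}.$$
The term $\alpha D^2T/(mB)$ is therefore at most $U_B:=S_BDT/\sqrt{mB}$.

Suppose first that $d\le B_*$ and $G/\sqrt{B_*}\le\rho\sqrt w$. Take $B=\lceil B_*\rceil$, which is at least $w$ by (1). Here $\Gamma_{\rm LO}$ equals the quantity in (7), and $U_B\le\Gamma_{\rm LO}$. Also,
$$\alpha D^2B\le GDB\le\min\{GD\sqrt{BT},\ G^2B/\beta\}\le2\Gamma_{\rm LO}.$$
Since $S_B\le G$, every term in Theorem 2 has the required order.

Otherwise take $B=w$. Either $w>B_*$ or $\rho\sqrt w<G/\sqrt{B_*}$, and in both cases $U_w\le\Gamma_{\rm LO}$. Two possibilities remain.

- If $w=d$, the other terms are $O(\Gamma_{\rm delay})$, with an extra factor $\ln(eT)$ when $\beta>0$.
- If $w>d$, then $w\le2\sqrt{T/m}$ by (1). Hence $S_wD\sqrt{wT}\le2U_w$ and $\alpha D^2w\le4\alpha D^2T/(mw)\le4U_w$. ∎

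### 4.7 Proof of Theorem 3

**Upper bound.** Fix $x^*\in\mathcal K$. Since $A_1\le t_0$, the rounds before epoch 2 cost at most $2GDt_0$.

The inequality $a_{t+1}\le a_t+1$ gives $A_{i+1}\le2A_i$. For $t$ in epoch $i+1$, it follows that
$$\|g_t-h_i\|\le\rho(2A_i+A_{i+1})\le\sigma_i.$$
The function $\Psi_i$ is convex and has a $\lambda_i$-Lipschitz gradient. We have $\nabla\Psi_i(y_i)=h_i+u_i$, where $u_i$ is the projection of $\lambda_i(y_i-z_i)$ onto the ball of radius $\sigma_i$ about the origin. Thus $\zeta_t=g_t-h_i-u_i$ has norm at most $Z:=8\rho d$.

If $\lambda_i\|y_i-z_i\|\ge\sigma_i$, then $\langle\zeta_t,y_i-z_i\rangle\le0$. Otherwise,
$$\langle\zeta_t,y_i-z_i\rangle\le\sigma_i\|y_i-z_i\|-\lambda_i\|y_i-z_i\|^2\le\frac{\sigma_i^2}{4\lambda_i}.$$
By Lemma 1,
$$\langle g_t,y_i-x^*\rangle\le\frac{7\lambda_iD^2}{mA_i}+\frac{\sigma_i^2}{4\lambda_i}+\langle\zeta_t,z_i-x^*\rangle=29\rho D\sqrt{\frac{A_i}m}+\langle\zeta_t,z_i-x^*\rangle.\tag{10}$$

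To sum the first term of (10), consider the intervals $(t_i-\lceil A_i/2\rceil,\,t_i]$. They are disjoint because $t_i-t_{i-1}=A_{i-1}\ge\lceil A_i/2\rceil$. On the $i$-th interval, $a_t\ge A_i/2$. Summing over epochs that start by round $T$, we get
$$\sum_iA_{i+1}\sqrt{A_i}\le2\sum_iA_i^{3/2}\le2^{5/2}\sum_t\sqrt{a_t}.$$
The first term therefore contributes $O(\Lambda)$.

For the second term, let $z'_t=-\eta\sum_{s<t}\zeta_s$. Telescoping $\|z'_t-x^*\|^2$ gives
$$\sum_t\langle\zeta_t,z'_t-x^*\rangle\le\frac{D^2}{2\eta}+\frac{\eta Z^2T}2.$$
For $t$ in epoch $i+1$, we have $t-t_i<2d$, so $\|z_i-z'_t\|\le3d\eta Z$. The second term thus contributes at most
$$\frac{D^2}{2\eta}+\frac72\eta Z^2dT=32\rho Dd^{3/2}\sqrt T\le\frac{32\rho DT}{\sqrt m}\le32\Lambda.$$

**Lower bound.** Step 1 of Section 4.2, with $t_0$ in place of $d$, gives the term $GDt_0$. For the other term, use Section 4.1 with
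$$r=L,\qquad k=\lceil\sqrt{T/m}\,\rceil\ge d,\qquad\delta=\frac\rho{20\sqrt{m\ln(ed)}}.$$
Extend $\tau$ by setting $\tau_\ell=\ell-1$ for $\ell\le0$. For layers $\ell\le T$, define
$$\psi_t(\ell)=\sum_{s=\tau_\ell+1}^{\min\{t,\ \ell+d-1\}}\frac1{\sqrt{1+|s-\ell|}},$$
and let $\psi_t(\ell)=0$ for $\ell>T$. With the cutoff $\chi(s)=\min\{1,(2-s/k)_+\}$, set
$$b_{t,j}=\delta\,\psi_t(\ell(j))\,\chi(t-\ell(j)).$$

If $s+d_s\le t\le\ell\le T$, then $s\le\tau_t\le\tau_\ell$, so $\psi_s(\ell)=0$. This proves (5).

Every index in the sum defining $\psi_t(\ell)$ satisfies $|s-\ell|<d$. Hence
$$\psi_t(\ell)\le4\sqrt d,\qquad\sum_\ell\big(\psi_{t+1}(\ell)-\psi_t(\ell)\big)^2\le2\ln(ed).$$
At most $3k$ layers of $b_t$ are nonzero. In one round, the cutoff changes by $1/k$ on at most $k$ layers. Therefore
$$\|b_t\|\le4\delta\sqrt d\,\sqrt{12mk}\le\rho\sqrt d\,(T/m)^{1/4}\le G$$
and
$$\|b_{t+1}-b_t\|\le2\delta\sqrt m\,\big(\sqrt{2\ln(ed)}+4\sqrt{d/k}\big)\le\rho.$$
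This proves (3).

Now let $\ell\le t$. The sum defining $\psi_t(\ell)$ runs over an interval that contains $\ell$ and has $M\ge\min\{t-\tau_\ell,d\}\ge a_t$ terms. Each term is at least $M^{-1/2}$, so $\psi_t(\ell)\ge\sqrt{a_t}$.

Thus the layers $t-k+1,\dots,t$ all have coefficients at least $\delta\sqrt{a_t}$. Every index $0\le i\le P_t$ either belongs to one of these layers or precedes all of them. By (2),
$$C_t(i)\ge\delta\sqrt{a_t}\,\min\{L,4mck\}=\delta L\sqrt{a_t}.$$
Take $\gamma=\min\{c/2,\ \delta L/(4G)\}$. Inequality (4) and the per-round case of Lemma 2 give
$$\mathbb E[R(T)]\ge\frac{\delta L}2\sum_t\sqrt{a_t}-\frac{\delta LT}4\ge\frac{\delta L}4\sum_t\sqrt{a_t}=\Omega\Big(\frac\Lambda{\sqrt{\ln(ed)}}\Big).\qquad∎$$

## 5 Conclusion and Future Work

Projection-free algorithms tolerate large delays at their worst-case rates, but the faster rates available for slowly varying losses are more sensitive. There, a delay $d$ multiplies the cost of LO by $\sqrt d$, once $d$ exceeds a threshold set by the smoothness. The regret under both restrictions can then be polynomially larger than the sum of the regrets under each one.

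Several gaps remain. Our bounds differ by a factor $\ln(eT)$ for strongly convex losses and by a factor $\sqrt{\ln(ed)}$ in Theorem 3. We do not determine the rate for nonlinear losses whose drift is too small for (1). Our algorithms use time stamps and know $\rho$ and $d$, whereas delayed OFW needs none of this information. Finally, the hard instances have dimension growing with $T$, so the interaction between delay and LO in a prescribed dimension is not settled here.
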